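# PARAMETRIC SENSITIVITY WITHOUT COERCIVITY IN OPTIMAL CONTROL OF A REACTION-DIFFUSION SYSTEM: NOWHERE DIFFERENTIABLE SOLUTIONS FOR MEASURABLE CONTROL BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control-constrained terminal tracking problem for the reaction $C_1+C_2\to C_3$ in a smooth planar domain. Under a coercivity condition, its solutions are known to be Lipschitz continuous and directionally differentiable in the parameters. We show that these conclusions can fail completely when coercivity is violated by an arbitrarily small margin. We take arbitrary positive coefficients, suitable smooth initial and desired states, and a small control cost, and we design only the upper control bound, which is bounded and measurable. Every nonempty compact subset of $\mathbb R^3$ then occurs, up to bi-Lipschitz equivalence, as the set of global optimal controls. Every continuous plane curve occurs, up to scaling, as the first moment of the unique optimal control when a reaction coefficient varies. In particular, the optimal control can be unique, strictly complementary and nowhere directionally differentiable, while the minimum value is a polynomial in the parameter.

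**Key words.** optimal control, reaction-diffusion equations, control constraints, parametric sensitivity, nonuniqueness, Nash–Moser iteration

**AMS subject classifications.** 35K57, 44A12, 49K40, 90C31

## 1. Introduction

Sensitivity theorems for the optimal control of partial differential equations usually rest on a second order condition at the reference solution. This paper examines what survives without it.

Let $\Omega\subset\mathbb R^2$ be a bounded domain and $Q=\Omega\times(0,T)$. The concentrations of two reactants satisfy
$$\partial_ty_1=D_1\Delta y_1-k_1y_1y_2,\qquad \partial_ty_2=D_2\Delta y_2-k_2y_1y_2+u\quad\text{on }Q,\tag{1.1}$$
with homogeneous Neumann conditions and $y_i(\cdot,0)=y_{i0}$. The control problem is to
$$\text{minimize } J(u)=\sum_{i=1}^2\frac{\alpha_i}2\|y_i(\cdot,T)-y_{iT}\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|^2_{L^2(Q)}\ \text{ subject to }u_a\le u\le u_b,\tag{RD}$$
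where $0\le u_a\le u_b$ belong to $L^\infty(Q)$. Griesse [8] proved that local solutions are locally unique, Lipschitz continuous and directionally differentiable in the data, provided that a coercivity condition (AC) holds. We drop (AC) and ask:

**(Q1)** Which sets occur as the set of global optimal controls?

**(Q2)** If the optimal control is unique for every parameter value, must it obey some modulus of continuity, such as a Hölder or logarithmic one?

**(Q3)** Must it then have a directional derivative at one parameter value at least?

We show that all nonempty compact subsets of $\mathbb R^3$ occur in (Q1), up to bi-Lipschitz equivalence, and that the answers to (Q2) and (Q3) are negative. The examples exist for every smooth domain and all positive coefficients. They use constant initial states, suitable smooth desired states, small $\gamma$, and $u_a=0$. The upper bound is only measurable and vanishes on part of $Q$, as [8] permits.

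Section 2 states the results. In Section 3 we confine the control to a small cylinder and show that the rescaled tracking term is close to a quadratic function of finite rank. This alone does not suffice, because a continuum of minimizers can be destroyed by an arbitrarily small error. The error must be cancelled exactly. Section 4 solves the linearized cancellation problem, which is a generalized Radon transform. Section 5 solves the nonlinear problem by a Nash–Moser iteration over randomized bounds, removing the randomness along the way. Section 6 proves global optimality.

Stability and differentiability under coercivity were established for scalar parabolic equations by Malanowski and Tröltzsch [14] and Malanowski [13]. For recent work on second order conditions and value functions, see [5, 7]. The closest negative results we know are those of Pighin [18] and of Christof and Hafemeyer [6]. They show that tracking problems with nonlinear state equations can have more than one global solution, and [6] also proves instability at such data. They do not prescribe the solution set, and they do not address (Q2) or (Q3). Solution maps can be prescribed when the objective may be chosen freely, as in Komiya [12]. Here the objective and the state equation are fixed.

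Several of our tools are borrowed. The inversion in Section 4 follows Beylkin [4], and the iteration follows Moser [16]. Radon transforms and Nash–Moser theory have been combined in geometry [1, 9]. The smoothing effect of rapid oscillations in Lemma 5.1 is related to regularization by noise [10]. To remove the randomness we use a damped form of Arıkan's polarization step [2], with the control of weak convergence familiar from convex integration [17].

Throughout, $C$ denotes positive constants. For scales of $C^j$ and $H^j$ norms we use the interpolation inequalities
$$\|u\|_i\le C\|u\|_0^{1-i/j}\|u\|_j^{i/j},\qquad \|u\|_i\|v\|_{j-i}\le C(\|u\|_0\|v\|_j+\|u\|_j\|v\|_0),\tag{1.2}$$
and the resulting estimates for products and compositions, which are linear in the highest norms [11, Appendix A]. We also apply the $C^j$ versions to functions with values in Banach spaces.

## 2. The Optimal Control Problem and the Main Results

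**Assumption 2.1.** *The boundary of $\Omega$ is of class $C^\infty$. The numbers $T,D_i,k_i,\alpha_i$ are positive, $y_{10}$ is a positive constant, $y_{20}=0$, and $u_a=0$.*

For $0\le u\in L^\infty(Q)$, the state equation has a unique solution, which is bounded and nonnegative [8, Theorem 2.2 and its proof]. Write $J(u)=f(u)+\frac\gamma2\|u\|^2$. The adjoint equation is
$$-\partial_t\lambda_1=D_1\Delta\lambda_1-y_2w,\qquad-\partial_t\lambda_2=D_2\Delta\lambda_2-y_1w,\qquad w=k_1\lambda_1+k_2\lambda_2,\tag{2.1}$$
with Neumann conditions and $\lambda_i(\cdot,T)=-\alpha_i(y_i(\cdot,T)-y_{iT})$. If $\bar y$ is the linearized state in the direction $\bar u$, then
$$f'(u)\bar u=-\int_Q\lambda_2\bar u,\qquad f''(u)\bar u^2=\sum_i\alpha_i\|\bar y_i(\cdot,T)\|^2+2\int_Qw\,\bar y_1\bar y_2.\tag{2.2}$$

Condition (AC) amounts to $J''(u)\bar u^2\ge\rho\|\bar u\|^2$ at the solution, for some $\rho>0$ and all $\bar u$ that vanish where $u_a=u_b$. For a prescribed $\eta>0$, our examples satisfy
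$$J''(u)\bar u^2\ge-\eta\gamma\|\bar u\|^2_{L^2(Q)}\quad\text{for all these $\bar u$ and all admissible $u$.}\tag{2.3}$$
Thus they become strongly convex when $\gamma$ is multiplied by $1+2\eta$.

We call a solution *strictly complementary* if $\lambda_2\notin\{\gamma u_a,\gamma u_b\}$ a.e. on $\{u_a<u_b\}$. The set of global optimal controls is denoted by $\mathcal S\subset L^2(Q)$.

**Theorem 2.2 (Solution sets).** *Let Assumption 2.1 hold and let $\eta>0$. There exist smooth positive desired states, $\gamma_0>0$ and a continuous affine map $\mathcal M:L^2(Q)\to\mathbb R^3$ with the following property. For every $0<\gamma\le\gamma_0$ and every nonempty compact $K\subset[-1,1]^3$, there is a bound $0\le u_b\in L^\infty(Q)$ such that $\mathcal M$ is a bi-Lipschitz map of $\mathcal S$ onto $K$. Moreover, (2.3) holds and all optimal controls are strictly complementary.*

Now let $p$ denote any one of $k_1,k_2,\alpha_1,\alpha_2$, and let $p_0$ be its given value.

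**Theorem 2.3 (Solution maps).** *Let Assumption 2.1 hold and let $\eta>0$. There exist smooth positive desired states, $\gamma_0>0$, a compact interval $I$ with $p_0$ in its interior, and a first moment*
$$\mathcal Mu=c_{\mathcal M}\int_Q(x-x_0)\,u\in\mathbb R^2,\qquad c_{\mathcal M}>0,\quad x_0\in\Omega,$$
*with the following property. Let $0<\gamma\le\gamma_0$, and let $K\subset[-1,1]^2\times I$ be a compact set that projects onto $I$. Then there is a bound $0\le u_b\in L^\infty(Q)$, independent of $p$, such that $(u,p)\mapsto(\mathcal Mu,p)$ is a bi-Lipschitz map of*
$$\{(u,p):p\in I,\ u\in\mathcal S(p)\}$$
*onto $K$. For all $p\in I$, (2.3) holds and all optimal controls are strictly complementary. The minimum value is a polynomial of degree at most two on $I$.*

**Corollary 2.4 (Nowhere differentiable solutions).** *In the setting of Theorem 2.3, let $c:I\to[-1,1]^2$ be continuous. For a suitable $u_b$, the optimal control $\Xi(p)$ is unique, depends continuously on $p\in I$, and satisfies $\mathcal M\Xi(p)=c(p)$. In particular, given a modulus of continuity $\omega_*$, one can arrange that*
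$$\limsup_{h\to0\pm}\frac{\|\Xi(p+h)-\Xi(p)\|_{L^2(Q)}}{\omega_*(|h|)}=\infty$$
*at every interior point of $I$, and that no one-sided derivative exists at any such point, even weakly.*

*Proof.* Let $K$ be the graph of $c$. For the last assertion, choose $c$ whose one-sided increments are nowhere $O(\omega_*(|h|)+|h|)$. Such functions are residual among continuous functions [3]. ∎

For example, the optimal controls can form a knot, a solid ball or a Menger sponge, and the unique optimal control can follow a Peano curve as $k_1$ varies.

**Remark 2.5 (Necessary restrictions).** Solution sets are always compact and finite-dimensional. Indeed, an optimal control is the projection of $\lambda_2/\gamma$ onto $[u_a,u_b]$, and $u\mapsto\lambda_2$ is Lipschitz from the admissible set into $H^{2,1}(Q)$, which embeds compactly into $L^2(Q)$. This gives compactness. It also gives a projection $P$ of finite rank with
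$$\gamma\|u-u'\|\le\|\lambda_2-\lambda_2'\|\le\tfrac\gamma2\|u-u'\|+\|P(\lambda_2-\lambda_2')\|\qquad(u,u'\in\mathcal S).$$
Hence $\mathcal S$ is bi-Lipschitz equivalent to a compact subset of some $\mathbb R^n$. Theorem 2.2 is the converse for $n\le3$.

## 3. A Blow-Up Limit

Let $\omega=\{x\in\mathbb R^2:|x|<3\}$ and $Z=\omega\times(0,1)$, with points $(x,s)$. We use two Banach spaces.

- $X$ is the algebra of Lipschitz maps from $[0,1]$ to $C^9(\bar\omega)$.
- $U$ consists of the distributions $v=\partial_sV$, where $V\in C([0,1];C^9(\mathbb R^2))$ is supported in $\bar\omega$ and $V(0)=0$. Its norm is $\|v\|_U=\max_s\|V(s)\|_{C^9}$.

Integration by parts in $s$ shows that the product $X\times U\to U$ and the pairing $\langle\phi,v\rangle=\int_Z\phi v$ are continuous. Gradients of functionals on $U$ refer to this pairing.

For $c\in\mathbb R$ and a polynomial $\varpi(x)$, define
$$f_*(v,q)=-\tfrac12\langle\Gamma_*v,v\rangle-\langle\varpi+q,v\rangle,\qquad\Gamma_*v(x)=\int_Z(c-|x-x'|^2)\,v(x',s')\,dx'ds'.\tag{3.1}$$

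**Proposition 3.1 (Rescaled problem).** *Let $c$, $\varpi$, $N\in\mathbb N$ and $R,\eta'>0$ be given. There exist smooth positive desired states, $(x_0,t_0)\in Q$, positive numbers $\delta,\nu,L,\gamma_0$, and $\iota\ne0$ with the following property. For $0<\gamma\le\gamma_0$ and $\tau=\gamma/L$, the substitution*
$$u(x,t)=\frac\nu\tau\,v\Big(\frac{x-x_0}\delta,\frac{t-t_0}\tau\Big),\qquad p=p_0+\iota q,\quad|q|\le1,\tag{3.2}$$
*with $v$ extended by zero, gives*
$$J(u;p)=J(0;p)+L\nu^2\delta^2\Big(\tfrac12\|v\|_{L^2(Z)}^2+\tilde f(v,q)\Big),\tag{3.3}$$
*where:*

*(i) $\tilde f$ extends smoothly to $\{\|v\|_U<R\}\times[-1,1]$, with a smooth gradient $\nabla\tilde f$ taking values in $X$. The $C^N$ norms of $\tilde f-f_*$ and $\nabla\tilde f-\nabla f_*$ on this set are at most $\eta'$.*

*(ii) For measurable $0\le v\le4$ we have $|\tilde f''(v,q)\bar v^2+\langle\Gamma_*\bar v,\bar v\rangle|\le\eta'\|\bar v\|^2_{L^2(Z)}$.*

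*Proof. Step 1: the response to an impulse.* For $u=0$ the state is $(y_{10},0)$. Put $\kappa=k_2y_{10}$ and $T_1=T-t_0$. For constant desired states, (2.1) gives $\lambda_1=\alpha_1(y_{1T}-y_{10})$ and
$$e^{\kappa T_1}\lambda_2(t_0)=\alpha_2y_{2T}-k_1y_{10}\,\alpha_1(y_{1T}-y_{10})\int_0^{T_1}e^{\kappa t}dt.\tag{3.4}$$
Given $w_0>0$, choose these constants so that $k_1\lambda_1=w_0$ and $\lambda_2(t_0)=0$ at $p=p_0$. Then $y_{1T}>y_{10}$, $y_{2T}>0$ and $w(t_0+t)=w_0e^{\kappa t}$. By (3.4), $\partial_p\lambda_2(t_0)\neq0$ for each of the four choices of $p$.

An impulse $g(x)$ at time $t_0$ produces the linearized state
$$\bar y_2(t_0+t)=e^{-\kappa t}e^{D_2t\Delta}g,\qquad\bar y_1(t_0+t)=-k_1y_{10}\int_0^te^{-\kappa s}e^{(D_1(t-s)+D_2s)\Delta}g\,ds.$$
By (2.2), the linearized value of $\lambda_2(t_0)$ is $(w_0\Gamma_1-\Gamma_2)g$, where the symmetric operators $\Gamma_1,\Gamma_2$ are given by
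$$\Gamma_1=2k_1y_{10}\iint_{0<s<t<T_1}e^{-\kappa s}e^{\sigma\Delta}\,ds\,dt,\qquad\sigma=D_1(t-s)+D_2(t+s),$$
and $\int_\Omega g\,\Gamma_2g=\sum_i\alpha_i\|\bar y_i(T)\|^2$. The kernel of $\Gamma_2$ is smooth and positive.

*Step 2: choice of $t_0$ and $x_0$.* The Neumann heat kernel satisfies
$$4\pi\sigma\,e^{\sigma\Delta}(x,x)=1+e^{-\operatorname{dist}(x,\partial\Omega)^2/\sigma}+o(1)\qquad(\sigma\to0)$$
uniformly on $\bar\Omega$, by the method of images [15]. As $T_1\to0$, the $\alpha_2$ term in $\Gamma_2(x,x)$ is of order $T_1^{-1}$ and the $\alpha_1$ term is $O(T_1)$. Up to a positive factor independent of $x$, the continuous function $\Gamma_1(x,x)/\Gamma_2(x,x)$ therefore equals
$$\frac{\iint_{0<s<t<1}\sigma^{-1}(1+e^{-a/\sigma})\,ds\,dt}{1+e^{-a/(2D_2)}}+o(1),\qquad a=\frac{\operatorname{dist}(x,\partial\Omega)^2}{T_1}.$$
Since $\iint\sigma^{-1}<\infty$ and $\iint\sigma^{-2}=\infty$, the quotient has derivative $-\infty$ at $a=0$. Hence, for small $T_1$, the ratio of the diagonals attains its minimum at an interior point $x_0$.

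Fix such a $T_1$ and put $w_*=\Gamma_2(x_0,x_0)/\Gamma_1(x_0,x_0)$. The diagonal of $w_*\Gamma_1-\Gamma_2$ vanishes at $x_0$ together with its gradient.

*Step 3: choice of $\delta$.* Near $(x_0,x_0)$, the kernel of $\Gamma_1$ is the sum of a smooth symmetric function and $\Gamma_0(x-x')$, where
$$\Gamma_0(x)=2k_1y_{10}\iint\frac{e^{-\kappa s}}{4\pi\sigma}\big(e^{-|x|^2/(4\sigma)}-1\big)\,ds\,dt=-c'|x|^2\log\frac1{|x|}+O(|x|^2)$$
with $c'>0$. The expansion follows on using $s/t$ and $t$ as variables. By Step 2 and symmetry, the smooth function $w_*\Gamma_1-\Gamma_2-w_*\Gamma_0(x-x')$ vanishes at $(x_0,x_0)$ together with its gradient. Put
$$L=w_*c'\delta^4\log(1/\delta),\qquad w_0=w_*+\frac{cL}{\delta^2\,\Gamma_1(x_0,x_0)}.$$
As $\delta\to0$, we obtain
$$\frac{\delta^2}L(w_0\Gamma_1-\Gamma_2)(x_0+\delta x,x_0+\delta x')\longrightarrow c-|x-x'|^2\quad\text{on }\bar\omega\times\bar\omega.\tag{3.5}$$
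The smooth part converges in $C^9$ and the convolution part converges uniformly. Derivatives commute with convolution. Thus the associated operators converge in norm from $C^9$ functions supported in $\bar\omega$ to $C^9(\bar\omega)$, and also on $L^2(\omega)$. Fix $\delta$ so small that these errors are negligible compared with $\eta'$.

Adding $\hat y$ to $y_{2T}$ adds $\alpha_2e^{-\kappa T_1}e^{D_2T_1\Delta}\hat y$ to $\lambda_2(t_0)$. Choose a finite sum $\hat y$ of Neumann eigenfunctions for which this function approximates $L\varpi((x-x_0)/\delta)$ in $C^9(x_0+\delta\bar\omega)$ as closely as needed. This is possible because eigenfunction expansions of test functions converge in $C^\infty$. Put $\iota_1=L/\partial_p\lambda_2(t_0)$.

*Step 4: choice of $\nu$ and $\gamma_0$.* Let $\mathcal L_\tau(v,q,q')$ be $\lambda_2/L$, pulled back to $Z$, for the control (3.2) with $\nu=1$, the parameter $p_0+\iota_1q$, and the desired state $y_{2T}+q'\hat y$. We claim that $\mathcal L_\tau$ is holomorphic and bounded, with values in $X$, on a ball about the origin in the complexification of $U\times\mathbb R^2$. The radius and the bound are independent of $\tau<T_1/2$.

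Let $W=\int_0^tu$. Then $W$ has compact support in $\Omega$, and $\|W\|_{L^\infty(C^9)}\le C\|v\|_U$. In the unknowns $y_1$ and $y_2-W$, the control enters (1.1) only through the bounded functions $W$ and $\Delta W$. The implicit function theorem for the Duhamel equations gives holomorphic dependence of $y$ and $\lambda$ in $L^\infty(Q)$.

For the heat equation, a right hand side locally in $L^\infty_t(C^a_x)$ gives a solution locally in $L^\infty_t(C_x^{a+3/2})$. Near the control region we thus obtain, successively, bounds for
$$y_1,y_2\in L^\infty(C^8),\qquad y_1,\lambda_1,\lambda_2\in L^\infty(C^{19/2}),\qquad\lambda_2\in L^\infty(C^{11}).$$
The last step uses the fact that $y_2$ does not appear in the equation for $\lambda_2$. It follows that $\partial_t\lambda_2$ is bounded in $L^\infty(C^9)$. These bounds and Cauchy's formula prove the claim.

Now take $\iota=\nu\iota_1$ and the desired state $y_{2T}+\nu\hat y$. Formula (2.2) extends to directions in $U$ by density. Together with Cauchy's estimates it gives
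$$-\nabla\tilde f(v,q)=\nu^{-1}\mathcal L_\tau(\nu v,\nu q,\nu)=\nu^{-1}\mathcal L_\tau(0)+\mathcal L_\tau'(0)(v,q,1)+O(\nu)$$
in $C^N$ on the set in (i), uniformly in $\tau$. Here $\mathcal L_\tau(0)=O(\tau)$.

As $\tau\to0$, the operator $\mathcal L_\tau'(0)$ converges in norm to its counterpart for the impulse $g=\int_0^Tu\,dt$. To see this, note that the two functions $W$ differ only during a time interval of length $\tau$. So the linearized adjoints differ by $O(\tau)\|v\|_U$ in $L^\infty$. Interpolation with the $C^{11}$ bound gives convergence in $C^9$, and the Lipschitz seminorms in $s$ are $O(\tau)$.

By Step 3, the assertion about the gradient in (i) follows if we choose first $\nu$ and then $\gamma_0$ small. The assertion about $\tilde f$ follows by integration, since $\tilde f(0,q)=0$.

For (ii), the state and adjoint differ by $O(\nu)$ in $L^\infty$ from those of Step 1. Moreover, $\|\bar y\|_{L^\infty(L^2)}\le C\|\bar u\|_{L^1(L^2)}$. By (2.2), replacing them by the functions of Step 1 changes $\tilde f''$ by $O(\nu)$ in norm on $L^2(Z)$. Replacing $\bar u$ by an impulse changes $\bar y_2(t_0+t)$ in $L^2(\Omega)$ by at most $C\min(1,\tau/t)\|\bar u\|_{L^1(L^2)}$. This changes $\tilde f''$ by $o(1)$ as $\tau\to0$. Now (3.5) gives (ii). ∎

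## 4. A Generalized Radon Transform

Put
$$\ell(x)=(\sqrt2x_1,\ \sqrt2x_2,\ 2-|x|^2),\qquad\phi_\xi(x)=2+\ell(x)\cdot\xi\qquad(\xi\in\mathbb R^3).$$
Let $B=\{|\xi|\le1/100\}$ and $B'=2B$. On $\omega\times B'$ we have $|\phi_\xi-2|\le1/4$ and $|\ell|\ge\sqrt3$.

We write $|\cdot|_j$ for the norm of $C^j(B)$. For a function of $x\in\bar\omega$ and a second variable ($\xi\in B'$ or $r\in[0,4]$), the norm $\|\cdot\|_j$ is the supremum of all derivatives of order at most $9$ in $x$ and at most $j$ in the second variable.

**Lemma 4.1 (A right inverse).** *For every $N$ there is $\eta_N>0$ with the following property. Let $\phi(x,\xi)=\phi_\xi(x)+\psi(x,\xi)$, where $\psi\in C^\infty(B';C^9(\bar\omega))$ and $\|\psi\|_{25}\le\eta_N$. For every $e\in C^\infty(B)$ there is a function $h(x,r)$, supported in $\{|x|<2,\ |r-2|\le1/2\}$, such that*
$$\int_\omega h(x,\phi(x,\xi))\,dx=e(\xi)\qquad(\xi\in B),\tag{4.1}$$
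$$\|h\|_j\le C_N\big(|e|_{j+25}+\|\psi\|_{j+25}|e|_0\big)\qquad(0\le j\le N).\tag{4.2}$$
*The function $h$ depends continuously on $\psi$.*

*Proof.* Let $a(x,\xi,\xi')$ be an amplitude of class $C^9$ in $x$, smooth in $(\xi,\xi')$, and compactly supported in the interior of $\{|x|<2\}\times B'\times B'$. Define
$$R_\phi[a]z(\xi)=\int_\omega\int_{\mathbb R}\int_{\mathbb R^3}e^{i\varrho(\phi(x,\xi)-\phi(x,\xi'))}a(x,\xi,\xi')\,z(\xi')\,d\xi'\,\varrho^2d\varrho\,dx.$$
For smooth $z$ the iterated integral converges, by integration by parts in $\xi'$.

The map $\ell/|\ell|$ embeds $\bar\omega$ in the unit sphere and maps $\{|x|\le\sqrt2\}$ onto the upper hemisphere. Also $|\det(\ell,\partial_1\ell,\partial_2\ell)|=2(2+|x|^2)$. Write
$$\phi(x,\xi)-\phi(x,\xi')=\zeta\cdot(\xi-\xi'),\qquad\zeta=\int_0^1\nabla_\xi\phi(x,\xi'+t(\xi-\xi'))\,dt.$$
Then $\zeta$ is $C^9$-close to $\ell$. We may therefore substitute $\upsilon=\varrho\zeta$ for $(\varrho,x)$, separately for $\varrho>0$ and $\varrho<0$. A factor $e^{-\varepsilon\varrho^2}$ with $\varepsilon\to0$ justifies the change in the order of integration. The result is
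$$R_\phi[a]z(\xi)=\iint e^{i\upsilon\cdot(\xi-\xi')}\tilde a(\xi,\xi',\upsilon)\,z(\xi')\,d\xi'd\upsilon.$$
Here $\tilde a$ is homogeneous of degree zero in $\upsilon$. It is the sum of $a/|\det(\zeta,\partial_1\zeta,\partial_2\zeta)|$ over the at most two points $x$ at which $\zeta$ is parallel to $\upsilon$.

The derivatives of $\tilde a$ in $(\xi,\xi')$ up to order $7$ are bounded by $C\|a\|_{C^9}$, and they are Lipschitz in $\psi$ with respect to $\|\cdot\|_{10}$. Fourier transformation in these six variables writes the operator as an absolutely convergent integral of bounded Fourier multipliers composed with modulations. Hence, in operator norm on $L^2$,
$$\|R_\phi[a]\|\le C\|a\|_{C^9},\qquad\|R_\phi[a]-R_{\tilde\phi}[a]\|\le C\|a\|_{C^9}\|\phi-\tilde\phi\|_{10}.\tag{4.3}$$

Choose a smooth function $\vartheta$ on the sphere, supported in the image of $\{|x|<2\}$, with $\vartheta(\upsilon)+\vartheta(-\upsilon)=1$. Choose a cutoff $\chi$ supported in the interior of $B'$ and equal to one on $B$. Put
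$$a_0(x)=2(2\pi)^{-3}(2+|x|^2)\,\vartheta(\ell/|\ell|),\qquad a_1=\chi(\xi)a_0(x)\chi(\xi').$$
For $\psi=0$, Fourier inversion gives $R_\phi[a_1]z=\chi^2z$. In general, set $Ez=R_\phi[a_1]z-\chi^2z$.

To estimate $E$ in $H^j$ without using more derivatives in $x$, introduce the matrix
$$A=\mathrm{Id}+\frac{(\nabla_\xi\phi(x,\xi)-\nabla_\xi\phi(x,\xi'))\,\nabla_\xi\phi(x,\xi')^\top}{|\nabla_\xi\phi(x,\xi')|^2}.$$
It maps $\nabla_\xi\phi(x,\xi')$ to $\nabla_\xi\phi(x,\xi)$. Integration by parts in $\xi'$ therefore yields
$$\partial_iR_\phi[a]z=\sum_kR_\phi[aA_{ik}]\partial_kz+R_\phi\Big[\partial_{\xi_i}a+\sum_k\partial_{\xi_k'}(aA_{ik})\Big]z.$$
After $j$ applications, the amplitude that accompanies a derivative of $z$ of order $j-i$ contains $i$ derivatives of $a_1$ and $A$ in total. In $C^9$, it differs from its value for $\psi=0$ by at most $C\|\psi\|_{i+10}$. From (4.3) and (1.2) we get
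$$\|Ez\|_{H^j}\le C_j\big(\|\psi\|_{10}\|z\|_{H^j}+\|\psi\|_{j+10}\|z\|_{L^2}\big).$$

For small $\eta_N$ and $j\le N+25$, the operator $E$ is thus a contraction, with factor $1/2$, in the norm $\|z\|_{H^j}+4C_j\|\psi\|_{j+10}\|z\|_{L^2}$. Extend $e$ to a compactly supported function, using a linear operator bounded in these $C^j$ norms. The equation $z+Ez=e$ then has a real solution with
$$\|z\|_{H^j}\le C(|e|_j+\|\psi\|_{j+10}|e|_0).\tag{4.4}$$
Define
$$h(x,r)=a_0(x)\int_{\mathbb R}\int_{\mathbb R^3}e^{i\varrho(r-\phi(x,\xi'))}(\chi z)(\xi')\,d\xi'\,\varrho^2d\varrho.$$
On $B$, the left side of (4.1) is $R_\phi[a_1]z=z+Ez=e$. The function $h(x,\cdot)$ is $-2\pi a_0(x)$ times the second derivative of the push-forward of $\chi z\,d\xi'$ under $\phi(x,\cdot)$. This gives the assertion about its support.

Integrating by parts $j+13$ times in $\xi'$, we find
$$\|h\|_j\le C(\|z\|_{C^{j+13}}+\|\psi\|_{j+14}\|z\|_{C^0}).$$
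Sobolev embedding, (4.4) and (1.2) give (4.2). Continuous dependence follows from (4.3), the Neumann series and interpolation. ∎

## 5. Construction of the Control Bound

We treat both theorems at once. Let $d=3$ for Theorem 2.2 and $d=2$ for Theorem 2.3. The coordinates $\xi_1,\dots,\xi_d$ will be moments of the control, and the rescaled parameter will be $q(\xi)=(3-d)\xi_3$.

### 5.1. The model

Fix a radial $\beta\in C_c^\infty(\omega)$ with
$$0\le\beta\le\tfrac12,\qquad\beta>0\ \text{ for }|x|\le\tfrac52,\qquad\int\beta=\int\beta|x|^2=1.$$
A convex combination of smoothed uniform densities on the discs of radii $1$ and $11/4$ will do. Put $c_0=(\int\beta(|x|^2-1)^2)^{1/2}$. The four functions
$$\ell_1,\qquad\ell_2,\qquad1,\qquad(|x|^2-1)/c_0\tag{5.1}$$
are orthonormal for the weight $\beta$. Let $m(v)\in\mathbb R^4$ be the vector of their pairings with $v$. With $c=d-c_0^2$ in (3.1), direct calculation gives
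$$\Gamma_*(\beta\,\ell\cdot\xi)+q(\xi)=\ell\cdot\xi,\qquad\langle\Gamma_*v,v\rangle=|m|^2-(c_0m_3+m_4)^2-(3-d)m_3^2.\tag{5.2}$$

Next fix a smooth radial $\mu\ge0$, supported in $\{|x|<5/2\}$, with $\mu\ge1$ for $|x|\le2$ and
$$\int\mu\,(\ell\cdot\xi)^3dx=0\quad\text{for all }\xi.\tag{5.3}$$
With $a=|x|^2$, this condition says that the vector $((2-a)^3,(2-a)a)$ has integral zero against $\mu$. Its values at $a=0,\ 3/2,\ 4$ positively span $\mathbb R^2$. So any initial choice of $\mu$ can be corrected by adding three nonnegative radial bumps.

Finally, let $\varsigma$ be smooth on $[0,4]$, with $\varsigma=0$ on $[0,2+\rho']$ and $\varsigma'''>0$ beyond. Put
$$\mathcal W(\xi)=\int\beta\,\varsigma(\phi_\xi)\,dx\ge0.$$
The origin is interior to the convex hull of $\ell(\{|x|\le2\})$. Hence $\mathcal W>0$ on $\partial B$ if $\rho'>0$ is small. Fix $\rho_0>0$ such that the cube $[-\rho_0,\rho_0]^3$ lies in $\frac12B$ and $\mathcal W$ vanishes on it.

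Let $\epsilon>0$ be small. Constants below are independent of $\epsilon$, $\gamma$ and $K$. Define
$$v_\xi=\beta\phi_\xi+2\epsilon^3\mu,\qquad\varpi=2-\Gamma_*v_0,\qquad l=36,\qquad N=2l(6l+4).$$
Apply Proposition 3.1 with $\eta'=\epsilon^4$, with $N+1$ in place of $N$, and with a fixed $R>1+\max_{B'}\|v_\xi\|_U$. Set
$$F(v,\xi)=\tilde f(v,q(\xi))+\frac12\sum_{i=1}^d\langle\ell_i,v-v_\xi\rangle^2,\tag{5.4}$$
and define $F_*$ in the same way from $f_*$. The added penalty will disappear on minimization over $\xi_1,\dots,\xi_d$.

Since $\langle\ell_3,v\rangle=m_3-c_0m_4$, (5.2) gives a constant $c_1\in(0,1)$ such that
$$-\nabla F_*(v_\xi,\xi)=\phi_\xi,\qquad\langle F_*''v,v\rangle\ge-(1-c_1)|m(v)|^2.\tag{5.5}$$

### 5.2. Randomized bounds

Under a constraint $0\le v\le b$, a positive switching function $\phi$ produces the control $v=H_r(\cdot,\phi)$, where $H(x,s,r)=\int_0^r\min(r',b(x,s))\,dr'$. Thus $H_{rr}$ is the indicator function of $\{r<b\}$. We first work with smooth $H$, for which $H_{rr}$ may be read as the probability that $b>r$.

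The functions $H(x,s,r)$ in this subsection vanish for $x\notin\operatorname{supp}\beta$. They are bounded and measurable in $s$, with values in $C^j([0,4];C^9(\bar\omega))$ for every $j$. We extend $\|\cdot\|_j$ to them by taking the supremum over $s$, and introduce the weaker norms
$$[H]_j=\max_{0\le t\le1}\Big\|\int_0^tH(\cdot,s,\cdot)\,ds\Big\|_j.$$

**Lemma 5.1 (Superposition in weak norms).** *On bounded sets of $\phi\in X$ with $1<\phi<3$, we have $\|H(\cdot,\phi)\|_U\le C[H]_{10}$. The map $\phi\mapsto H_r(\cdot,\phi)\in U$ is smooth there, with $C^j$ norm at most $C_j[H]_{j+11}$.*

*Proof.* Let $\hat H$ be the primitive of $H$ in $s$. Then
$$\int_0^tH(x,s,\phi(x,s))\,ds=\hat H(x,t,\phi(x,t))-\int_0^t\hat H_r(x,s,\phi(x,s))\,d_s\phi(x,s).$$
Taking $C^9$ norms proves the first assertion. The $j$th derivative of the superposition map is multiplication by $\partial_r^{j+1}H(\cdot,\phi)$, and the product $X\times U\to U$ is continuous. ∎

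Define
$$H_*=\tfrac12\beta r^2+\epsilon^3\mu\,(2r-\tfrac43),\qquad H_0=H_*-\epsilon^2\beta\varsigma(r)-\tfrac16\epsilon^3\mu\,(r-2)^3.$$
For given $H$ and $\xi$, consider the system
$$v=H_r(\cdot,\phi),\qquad\phi=-\nabla F(v,\xi).\tag{5.6}$$
It expresses the stationarity in $(v,\phi)$ of
$$F(v,\xi)+\langle\phi,v\rangle-\int_ZH(\cdot,\phi).\tag{5.7}$$

For $F_*$ and $H_*$, the pair $(v_\xi,\phi_\xi)$ is a solution. The corresponding value $G_*(\xi)$ of (5.7) is a polynomial of degree at most two. By stationarity, $\partial_{\xi_i}G_*=\partial_{\xi_i}F_*(v_\xi,\xi)=0$ for $i\le d$. Hence $G_*$ depends only on $q(\xi)$.

**Lemma 5.2 (The relaxed value function).** *Let $\epsilon$ be small and $[H-H_*]_l\le\epsilon$. For $\xi\in B'$, system (5.6) has a unique solution $(v^\xi,\phi^\xi)$ near $(v_\xi,\phi_\xi)$. It is smooth in $\xi$ and Lipschitz in $H$ with respect to $[\cdot]_l$. For $1\le j\le N$,*
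$$\|\phi^\xi-\phi_\xi\|_{C^j(B';X)}+\|v^\xi-v_\xi\|_{C^j(B';U)}\le C(\epsilon^4+[H-H_*]_{j+11}).\tag{5.8}$$
*If $H+h$ also satisfies the hypothesis, the value $G[H](\xi)$ of (5.7) obeys*
$$\Big|G[H+h]-G[H]+\int_Zh(\cdot,\phi^\xi)\Big|_0\le C[h]_l^2,\tag{5.9}$$
$$|G[H]-G[H_0]|_N\le C[H-H_0]_{N+l},\tag{5.10}$$
$$|G[H_0]-G_*-\epsilon^2\mathcal W|_N\le C\epsilon^4.\tag{5.11}$$

*Proof.* Write $H=H_*+h'$ and $\phi=\phi_\xi+\psi$. Then $v=v_\xi+\beta\psi+h'_r(\cdot,\phi)$, and (5.6) becomes
$$\psi+F_*''(\beta\psi)=-F_*''h'_r(\cdot,\phi)-(\nabla F-\nabla F_*)(v,\xi).\tag{5.12}$$
The operator on the left is a finite rank perturbation of the identity on $X$. If it annihilates $\psi$, pairing with $\beta\psi$ and using (5.5) and Bessel's inequality gives $c_1\int_Z\beta\psi^2\le0$. Then $\beta\psi=0$, and so $\psi=0$. The operator is therefore invertible.

By Lemma 5.1 and Proposition 3.1(i), the right side of (5.12), as a function of $(\psi,\xi)$, has $C^j$ norm at most $Ca_j$, where $a_j=\epsilon^4+[h']_{j+11}$. Since $a_1\le2\epsilon$, the contraction principle gives existence, local uniqueness, Lipschitz dependence, and (5.8) for $j=1$.

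For $j\ge2$, differentiate $j$ times in $\xi$ and absorb the highest derivative. By induction, each remaining term is bounded by
$$Ca_i\prod_{k=1}^i(1+a_{j_k}),\qquad j_1+\dots+j_i=j,\quad j_k\ge1.$$
Because $(i-1)+\sum_k(j_k-1)=j-1$, interpolation between the orders $1$ and $j$ bounds this by $Ca_j$. This proves (5.8).

Let $\phi^\xi_t$ correspond to $H+th$. Stationarity gives
$$G[H+h]-G[H]=-\int_0^1\int_Zh(\cdot,\phi^\xi_t)\,dt.\tag{5.13}$$
Lipschitz dependence now yields (5.9). Lemma 5.1, (5.8) and the chain rule yield (5.10).

Finally, $G[H_*]=G_*+O(\epsilon^4)$ in $C^N$. Along the segment from $H_*$ to $H_0$ we have $\phi^\xi_t-\phi_\xi=O(\epsilon^2)$ in $C^N$. Thus (5.13) gives, in $C^N$,
$$G[H_0]=G_*+\epsilon^2\mathcal W+\tfrac16\epsilon^3\int\mu\,(\ell\cdot\xi)^3dx+O(\epsilon^4).$$
The cubic term vanishes by (5.3), which proves (5.11). ∎

### 5.3. The iteration

**Theorem 5.3 (A bound with prescribed value function).** *Let $\epsilon$ be sufficiently small, and let $g_1\in C^\infty(B)$ satisfy $|g_1|_N\le1$. Put*
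$$g=G_*+\epsilon^2\mathcal W+\epsilon^4g_1.$$
*There exist a measurable $b:Z\to[0,4]$ and, for $\xi\in B$, functions $\phi^\xi\in X$ and $v^\xi\in U$ such that*
$$v^\xi=\min(\phi^\xi,b),\qquad\phi^\xi=-\nabla F(v^\xi,\xi),\qquad\tfrac12\|v^\xi\|^2_{L^2(Z)}+F(v^\xi,\xi)=g(\xi).\tag{5.14}$$
*Moreover:*

*(a) The maps $\xi\mapsto\phi^\xi-\phi_\xi\in X$ and $\xi\mapsto v^\xi-v_\xi\in U$ have supremum norm and Lipschitz constant at most $C\epsilon^2$.*

*(b) For a.e. $x$, the set $\{s:b(x,s)>0\}$ has measure $\beta(x)+O(\epsilon^3)$.*

*(c) For every $\xi\in B$, the set $\{b=\phi^\xi\}$ is null.*

*Proof.* By (5.11), $|G[H_0]-g|_N\le\hat\epsilon:=C_0\epsilon^4$. Let $\theta_{n+1}=\theta_n^{3/2}$. We will choose first $\theta_0$ large and then $\epsilon$ small. During the induction, $C$ is also independent of $\theta_0$ and $n$.

We construct functions $H_n$ that vanish at $r=0$ together with $\partial_rH_n$. Put $\Pi_n=\partial_r^2H_n$ and $e_n=G[H_n]-g$. The induction hypotheses are
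$$0\le\Pi_n\le1,\qquad\partial_r\Pi_n\le0,\qquad\partial_r\Pi_n\le-4^{-n}\epsilon^3\ \text{ for }|x|\le2,\tag{5.15}$$
$$|e_n|_0\le\hat\epsilon\,\theta_0^4\theta_n^{-4},\qquad[H_n-H_0]_{N+l}\le\hat\epsilon\,\theta_n^{6l},\tag{5.16}$$
$$[H_{i+1}-H_i]_l\le\hat\epsilon\,\theta_0^5\theta_i^{-3}\qquad(i<n).\tag{5.17}$$
They hold for $n=0$, since $\Pi_0=\beta(1-\epsilon^2\varsigma'')-\epsilon^3\mu\,(r-2)$. By (5.17), $[H_n-H_*]_l\le C\epsilon^2$ for small $\epsilon$. Thus Lemma 5.2 provides a solution $(v_n^\xi,\phi_n^\xi)$, and (5.8) shows that Lemma 4.1 applies to $\phi^\xi_n(\cdot,s)$ for every $s$.

*Step 1: correction of the value.* Applying that lemma for each $s$, we obtain $h_n(x,s,r)$ with $\int_Zh_n(\cdot,\phi_n^\xi)=e_n(\xi)$ on $B$ and
$$\|h_n\|_j\le C\big(|e_n|_{j+l}+[H_n-H_0]_{j+l}|e_n|_0\big)\qquad(j\le N-l).$$
By (5.10) and (5.16), $|e_n|_N\le C\hat\epsilon\theta_n^{6l}$. Since $N=2l(6l+4)$, interpolation gives
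$$|e_n|_{2l}\le C\hat\epsilon\,\theta_0^4\theta_n^{-3},\qquad[H_n-H_0]_{2l}\le C\theta_n.$$
Consequently,
$$\|h_n\|_l\le C\hat\epsilon\,\theta_0^4\theta_n^{-3},\qquad\|h_n\|_{N-l}\le C\hat\epsilon\,\theta_n^{6l}.\tag{5.18}$$

Let $S_n$ be convolution in $r$ at scale $1/\theta_n$, with a fixed smooth compactly supported kernel of integral one whose moments of orders $1,\dots,N$ vanish. Put $\tilde H_n=H_n+S_nh_n$. Then
$$[\tilde H_n-H_0]_{N+l}\le C\hat\epsilon\,\theta_n^{8l}\le\tfrac12\hat\epsilon\,\theta_{n+1}^{6l}.$$
By (5.9) and (5.18),
$$\begin{aligned}|G[\tilde H_n]-g|_0&\le C\|h_n-S_nh_n\|_0+C\|h_n\|_l^2\\&\le C\hat\epsilon\,\theta_n^{7l-N}+C\hat\epsilon^2\theta_0^8\theta_n^{-6}\le\tfrac12\hat\epsilon\,\theta_0^4\theta_{n+1}^{-4}.\end{aligned}$$
Likewise, $\tilde H_n-H_n$ satisfies (5.17) with a factor $1/2$ to spare.

Since $\hat\epsilon=C_0\epsilon^4$, (5.18) also gives $\|S_nh_n\|_3\le\frac124^{-n}\epsilon^3$ for small $\epsilon$. The correction is supported in $\{|x|<2,\ 1<r<3\}$. Hence $\tilde\Pi_n=\partial_r^2\tilde H_n$ is nonincreasing in $r$ and takes values in $[0,1]$. For $|x|\le2$, its slope is at most $-\frac124^{-n}\epsilon^3$.

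*Step 2: removal of randomness.* For a large integer $k$, set
$$Y_n=\tfrac12\operatorname{sign}(\sin2\pi ks)\,\tilde\Pi_n(1-\tilde\Pi_n),\qquad\Pi_{n+1}=\tilde\Pi_n+Y_n,$$
and obtain $H_{n+1}$ by integrating twice from $r=0$. The maps $t\mapsto t\pm\frac12t(1-t)$ preserve $[0,1]$ and have derivative at least $1/2$ there. So (5.15) holds for $n+1$.

By the Riemann–Lebesgue lemma, $[H_{n+1}-\tilde H_n]_{N+l}\to0$ and $Y_n\rightharpoonup0$ in $L^2(Z\times(0,4))$ as $k\to\infty$. Choose $k$ so large that (5.16) and (5.17) hold for $n+1$, and
$$|(Y_n,Y_i)_{L^2}|\le4^{-n}\qquad(i<n).\tag{5.19}$$
This completes the induction.

*Step 3: the limit.* The corrections $\tilde\Pi_n-\Pi_n$ are summable in $L^\infty$, and $0\le\Pi_n\le1$. So the partial sums of $\sum Y_n$ are bounded in $L^2$. By (5.19), $\sum\|Y_n\|^2<\infty$ and the series converges. Hence $\Pi_n\to\Pi$ strongly in $L^2$.

Since $Y_n\to0$, we have $\Pi(1-\Pi)=0$. As $\Pi$ is nonincreasing in $r$, it is the indicator function of $\{r<b\}$, where $b=\int_0^4\Pi\,dr$.

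By (5.17) and Lemma 5.2, $(v_n^\xi,\phi_n^\xi)$ converges in $U\times X$, uniformly in $\xi$. The limit satisfies (a) by (5.8), and it satisfies the second equation in (5.14). Moreover,
$$v_n^\xi=\int_0^{\phi_n^\xi}\Pi_n\,dr\longrightarrow\min(\phi^\xi,b)\quad\text{in }L^2(Z).$$
For $H(r)=\int_0^r\min(r',b)\,dr'$ we have $rH_r-H=\frac12\min(r,b)^2$. Passing to the limit in (5.7) and using $e_n\to0$ gives the last equation in (5.14).

By (5.17), $\int_0^1(\Pi-\Pi_0)\,ds=O(\epsilon^4)$ for a.e. $(x,r)$. Letting $r\downarrow0$ gives (b).

Finally, by Lemma 5.1 the functions $r\mapsto\int_Z\Pi_n(\cdot,\phi^\xi+r)$ are uniformly Lipschitz near $r=0$. They converge in $L^1$ to the monotone function $r\mapsto|\{b>\phi^\xi+r\}|$. This function therefore has no jump at zero, which proves (c). ∎

## 6. Global Optimality

*Proof of Theorems 2.2 and 2.3.* For $d=3$, put $K'=\rho_0K$. For $d=2$, put $I=p_0+\iota[-\rho_0,\rho_0]$ and
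$$K'=\{(\rho_0a,(p-p_0)/\iota):(a,p)\in K\}.$$
Every closed set is the zero set of a smooth nonnegative function. Choose such a function $g_1$ for $K'$, multiplied by a positive constant so that $|g_1|_N\le1$. Let $b$ be given by Theorem 5.3, and let $u_b$ be its image under (3.2). By (3.3), problem (RD) is equivalent to minimizing
$$\tilde J(v,q)=\tfrac12\|v\|^2+\tilde f(v,q)\quad\text{subject to }0\le v\le b.$$

*Convexity.* By Theorem 5.3(b), the Gram matrix of the functions (5.1) in $L^2(\{b>0\})$ is $\mathrm{Id}+O(\epsilon^3)$. Therefore $|m(\bar v)|^2\le(1+C\epsilon^3)\|\bar v\|^2$ whenever $\bar v$ vanishes on $\{b=0\}$. For these directions, (5.2) and Proposition 3.1(ii) give
$$\tilde J''(v,q)\bar v^2\ge-C\epsilon^3\|\bar v\|^2\tag{6.1}$$
at every admissible $v$. This is (2.3) once $C\epsilon^3\le\eta$.

In the same way, (5.5) shows that $\mathcal J(v,\xi)=\frac12\|v\|^2+F(v,\xi)$ is strongly convex in $v$ on the admissible set. Since $\phi^\xi>0$, the first two equations in (5.14) are its optimality condition. For $\xi\in B$, its unique minimizer is therefore $v^\xi$, and its minimum is $g(\xi)$.

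*Identification of the minimizers.* Fix $q=0$ if $d=3$, and $|q|\le\rho_0$ if $d=2$. Let $g_*$ be the value of $G_*$ on $\{q(\xi)=q\}$. Define
$$\xi_i(v)=\frac{\langle\ell_i,v-v_0\rangle}{\int\beta\ell_i^2}\qquad(i\le d),$$
and put $\xi_3(v)=q$ if $d=2$. The $\ell_i$ are orthogonal for the weight $\beta$, so the penalty in (5.4) vanishes exactly at $\xi=\xi(v)$. Thus
$$\tilde J(v,q)\le\mathcal J(v,\xi)\quad\text{if }q(\xi)=q,\qquad\text{with equality exactly for }\xi=\xi(v).\tag{6.2}$$

Take any $\xi^0\in K'$ with $q(\xi^0)=q$. Then $\tilde J(v^{\xi^0},q)\le g(\xi^0)=g_*$. By Theorem 5.3(a), $\xi(v^{\xi^0})=\xi^0+O(\epsilon^2)$ lies in the interior of $B$.

Now let $v$ be admissible with $\tilde J(v,q)\le g_*$, and suppose that $\xi(v)\notin B$. The segment from $v^{\xi^0}$ to $v$ then contains a control $v'$ with $\xi(v')\in\partial B$. By (6.2),
$$\tilde J(v',q)\ge g(\xi(v'))\ge g_*+\epsilon^2\min_{\partial B}\mathcal W.$$
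But (6.1) gives $\tilde J(v',q)\le g_*+C\epsilon^3$, a contradiction for small $\epsilon$. Hence $\xi=\xi(v)\in B$, and
$$g_*\ge\tilde J(v,q)=\mathcal J(v,\xi)\ge g(\xi)\ge g_*.$$
Equality holds throughout, so $\xi\in K'$ and $v=v^\xi$.

The minimum is thus $g_*$, and the global minimizers are exactly the $v^\xi$ with $\xi\in K'$ and $q(\xi)=q$. For each of them, (6.2) forces $\xi(v^\xi)=\xi$.

*The remaining assertions.* Define $\mathcal Mu=\rho_0^{-1}(\xi_i(v))_{i\le d}$ by means of the formula
$$\langle\ell_i,v\rangle=\frac1{\nu\delta^2}\int_Q\ell_i\Big(\frac{x-x_0}\delta\Big)u.$$
This is a continuous affine map on $L^2(Q)$, independent of $\gamma$ and $K$. For $d=2$ it has the form stated in Theorem 2.3, because $v_0$ is radial.

We have shown that $\mathcal M$ induces the required bijection. Its inverse is Lipschitz, since
$$|v^\xi-v^{\xi'}|\le|\phi^\xi-\phi^{\xi'}|\le C|\xi-\xi'|.$$

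At a minimizer the penalty vanishes, so $\phi^\xi$ is the function that corresponds to $\lambda_2/\gamma$ under (3.2). Strict complementarity follows from $\phi^\xi>0$ and Theorem 5.3(c).

Finally, $J(0;p)$ is affine in $p$, and $g_*$ is a polynomial of degree at most two in $q$. The assertion about the minimum value follows from (3.3). ∎

## 7. Conclusion

Within the class of measurable bounds admitted in [8], the positive constant in the coercivity condition cannot be replaced by an arbitrarily small negative multiple of $\gamma$. Every modulus of continuity can then fail, and so can directional differentiability at every interior point of a parameter interval. This remains so when the global solution is unique and strictly complementary and the minimum value is a polynomial. First order updates of the optimal control therefore cannot be justified by these properties alone.

Three questions remain open. Our upper bound oscillates on infinitely many time scales, and we do not know whether smooth or constant bounds allow the same behavior. We have not treated the diffusion coefficients as the varying parameter. Finally, Lemma 4.1 needs the directions $\pm\ell(x)$, with $x$ in the plane, to cover a sphere. The method therefore stops at dimension three, and we do not know whether all compact subsets of $\mathbb R^n$ occur as solution sets for $n\ge4$.
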